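# Inherent Tradeoffs in Releasing Fair Representations Online

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions that each satisfy statistical parity can together reveal the protected attribute. A fair representation prevents this, but it must usually be released before all of its uses are known, and it cannot be withdrawn. We determine the price of this irrevocability. Tasks on a domain of size $N$ arrive one at a time, each must be answered at once, and an individual's whole record of answers must be fair across $n$ groups. Suppose that, in hindsight, some exactly fair representation has error at most $\varepsilon$ on every task, and let $\kappa=\varepsilon\ln N$. For $N\ge\varepsilon^{-6}$ and disparity $\gamma$ below an absolute constant, the optimal worst-case online error is, up to absolute constants,

$$\min\Big\{1,\ \frac{\kappa}{\gamma},\ \sqrt{\kappa\cdot\min\{n,\ln(\mathrm e+1/\kappa)\}}\Big\}.$$

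The number of tasks does not appear, so exact statistical parity can be maintained under unlimited composition. If the encoder may not read the protected attribute, the optimal error is instead of order $\min\{1,\kappa/\gamma\}$. Both lower bounds hold even when every task has equal base rates in all groups.

## 1. Introduction

A person who applies for a loan, a job and an apartment accumulates a record of decisions, and later decisions may use that record. Imposing statistical parity on each decision separately does not make the record fair (Dwork and Ilvento, 2019). Fair representations offer a remedy: if every decision is computed from one variable that is independent of the protected attribute, then every combination of decisions is fair (Zemel et al., 2013; Madras et al., 2018).

Zhao and Gordon (2022) quantified the cost of this remedy for one task. The sum of the group-wise errors is at least the difference of the base rates, or, with several groups, the value of a barycenter problem in total variation. For two groups and a noiseless binary label, they attain the bound with a classifier that reads the protected attribute. They ask whether this access can be avoided.

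Their construction knows the task in advance. A data owner usually does not. The owner can release more features as new tasks appear, but has to live with everything released before. This raises three questions.

- **Q1.** How much accuracy is lost by building a fair representation online, compared with building it in hindsight?
- **Q2.** Can an algorithm keep the whole record exactly fair, at a cost that does not grow with the number of tasks?
- **Q3.** Does it need the protected attribute?

We answer all three with matching upper and lower bounds. For two groups and exact parity, a hindsight error of $\varepsilon$ becomes an online error of order $\sqrt{\varepsilon\ln N}$. The algorithm answers most tasks from earlier answers and handles the rest by solving the TV-barycenter problem online. Without the protected attribute, exact parity forces constant error after only two tasks, however small $\varepsilon>0$ is.

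These tradeoffs cannot be seen from base rates. In our hard instances, every task on its own has a perfectly accurate and perfectly fair classifier.

## 2. Preliminaries

### 2.1 Notation

The input $X$ lies in a set $\mathcal X$ of size at most $N$, where $N\ge3$. The protected attribute $A$ lies in $[n]=\{1,\dots,n\}$, where $n\geq 2$. Group $a$ has a known input distribution $\mu_a$, and $\bar\mu$ is the average of these distributions. We write $P_a$ for probability in group $a$, and $P_a(W)$ for the law of a variable $W$ in that group.

A *task* is a function $f_t$ from $\mathcal X$ to a finite label set. We put $Y_t=f_t(X)$ and $Y_S=(Y_t)_{t\in S}$. An *instance* consists of the distributions and a stream $f_1,\dots,f_T$ of any finite length. Section 6 treats noisy labels and infinite domains. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.2 Group Fairness for a Stream of Tasks

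**Definition 1 (Disparity).** The disparity of a finite-valued variable $W$ is

$$\Delta(W)=\min_q\frac1n\sum_{a=1}^n d_{\rm TV}(P_a(W),q),$$

where $q$ ranges over probability distributions.

This is the TV-barycenter value of Zhao and Gordon divided by $n$. It vanishes exactly when $W$ is independent of $A$. It is convex in the tuple of laws and does not increase under post-processing. For two groups, it is half the largest parity gap of a classifier that reads $W$.

**Definition 2 (Encoders).** An encoder maps an individual $(X,A)$ and an independent private seed to a record $Z=(\widehat Y_1,\dots,\widehat Y_T)$. An *offline* encoder may use the whole instance. An *online* encoder computes $\widehat Y_t$ without seeing $f_{t+1},\dots,f_T$. An encoder is *blind* if it does not read $A$, and *aware* if it may. Its error on task $t$ is

$$\mathrm{Err}_t=\frac1n\sum_{a=1}^nP_a(\widehat Y_t\ne Y_t).$$

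Restricting the record to predictions loses nothing. If a scheme releases other features and decodes each task from the features released so far, then its predictions form a record of no greater disparity.

**Definition 3 (Compatibility).** An instance is *$\varepsilon$-compatible* if some offline encoder has $\Delta(Z)=0$ and $\mathrm{Err}_t\le\varepsilon$ for every $t$.

The following lemma is the Zhao–Gordon bound applied to a vector of labels.

**Lemma 1.** If an encoder has $\Delta(Z)=0$, then $\Delta(Y_S)\le\sum_{t\in S}\mathrm{Err}_t$ for every $S$.

*Proof.* Let $q$ be the common law of $\widehat Y_S$. Then $d_{\rm TV}(P_a(Y_S),q)\le P_a(Y_S\ne\widehat Y_S)$. Apply a union bound and average over $a$. ∎

The *parity tasks* of a variable are the sums modulo 2 of all subsets of the bits in a fixed binary encoding of it.

**Lemma 2.** From predictions of its parity tasks with mean error $e$, a variable can be decoded with failure probability at most $4e$.

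*Proof.* Two distinct strings differ on exactly half of the parities. Nearest-codeword decoding therefore succeeds whenever fewer than a quarter of the predictions are wrong. Apply Markov's inequality. ∎

## 3. Tradeoff between Fairness and Accuracy for Online Encoders

**A Simple Example.** It is tempting to answer each task as accurately as fairness allows. This can fail completely.

Take two groups. In each, an individual has a uniform block $b\in[B]$ and an independent uniform bit $y$. The input is $(b,y,A)$. For $t\le B$, let $Y_t=\mathbf 1\{b=t\}\,y$. The last label is $y$ in the first group and $1-y$ in the second.

An offline encoder answers the first $B$ tasks with 0 and the last task exactly. This is fair, so the instance is $1/(2B)$-compatible.

The first $B$ labels are jointly independent of $A$, so a greedy online encoder releases them exactly. This reveals $y$. Given $y$, the base rates of the last task differ by 1. By the Zhao–Gordon bound, keeping the record fair now costs error $1/2$.

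An online encoder must therefore withhold information that appears harmless. Our main theorem gives the cost of doing so optimally.

Let $\mathcal E_{\rm aware}$ be the infimum of the numbers $e$ for which some online encoder has $\Delta(Z)\le\gamma$ and $\max_t\mathrm{Err}_t\le e$ on every $\varepsilon$-compatible instance with $n$ groups and $|\mathcal X|\le N$. Define $\mathcal E_{\rm blind}$ in the same way for blind online encoders. Throughout,

$$\kappa=\varepsilon\ln N,\qquad \Lambda=\min\{n,\ln(\mathrm e+1/\kappa)\},\qquad \kappa/0=\infty .$$

**Theorem 1.** For all $n\ge2$, $0<\varepsilon\le1/8$, $N\ge\varepsilon^{-6}$ and $0\le\gamma\le1/16000$,

$$\mathcal E_{\rm blind}\asymp\min\Big\{1,\frac\kappa\gamma\Big\},\qquad \mathcal E_{\rm aware}\asymp\min\Big\{1,\frac\kappa\gamma,\sqrt{\kappa\Lambda}\Big\}.$$

**Remark.** For blind encoders, the theorem is an uncertainty principle in product form: unless the error is of constant order, error times disparity is at least of order $\varepsilon\ln N$. Reading the attribute helps only when $\gamma\lesssim\sqrt{\kappa/\Lambda}$. For any encoder, a hindsight error as small as $1/\ln N$ can force constant online error.

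The lower bounds use binary tasks with equal base rates. The streams are drawn in advance from a known distribution, and the offline competitor is blind. The same bounds hold for the error averaged over time. Indeed, our streams have at most four phases, and we may repeat each task consecutively to give the phases equal length. Keeping the answer to a random copy of each task recovers the original problem.

In the rest of this section, $e_i$ is the mean of $\mathrm{Err}_t$ over the tasks in phase $i$ and over the random stream. In both constructions, an individual has a block $b\in[B]$ and a string $y\in\{0,1\}^k$. The first phase consists of the $Bk$ *block tasks*

$$Y_{b',i}=\mathbf 1\{b=b'\}\,y_i .$$

### 3.1 An Accuracy Lower Bound for Blind Encoders

**Theorem 2.** Let $B,k\ge1$ be integers and $0<\eta\le1/3$. There is a random stream on $4Bk2^k$ points, every realization of which is $\eta/(2Bk)$-compatible, with the following property. Every blind online encoder with disparity at most $\gamma$ on all realizations satisfies

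$$6\gamma/\eta+18(Be_1+4e_2+e_3)\ge1 .$$

**Remark.** When $B=k=1$, the second phase can be omitted. Thus two tasks on eight points force error $1/36$ on every exactly fair blind online encoder, although a blind offline encoder has arbitrarily small error.

The construction contains a few individuals whose inputs reveal their group. A blind encoder can use them to balance the rest, but it must decide where to place them before it knows where they are needed.

*Proof.* Let $X=(b,y,w,\sigma,u)$, where $w\in\mathbb Z_k$, $\sigma\in\{-1,1\}$ and $u\in\{0,1\}$. Index the bits of $y$ by $\mathbb Z_k$. Under a reference law $Q$, the coordinates are independent and uniform, except that $Q(u=1)=\eta$. Put $\beta=2\eta/(1-\eta)\le3\eta$ and

$$\chi(X)=\begin{cases}\sigma,&u=1,\\ \beta\sigma,&u=0.\end{cases}$$

Give $\lceil n/2\rceil$ groups the law $(1+\chi)Q$, and give the others $(1-\chi)Q$. Each law is used by at least a third of the groups. Hence $\bar\mu\ge\frac23Q$. Moreover, for a blind encoder and any event $E$ determined by its record, the triangle inequality gives

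$$\Delta(Z)\ge\tfrac23\,\mathbb E_Q[\chi\mathbf 1_E].\tag{1}$$

Draw $(\xi,\tau)$ uniformly from $\mathbb Z_k\times\{0,1\}$. Phase 1 consists of the block tasks, and phase 2 of the parity tasks of $(b,w)$. Phase 3 is the single task

$$Y^*=\begin{cases}\mathbf 1\{y_{w+\xi}=\tau,\ \sigma=1\},&u=0,\\ \mathbf 1\{\sigma=-1\},&u=1.\end{cases}$$

*The offline encoder.* Obtain $y'$ from $y$ by setting bit $w+\xi$ to $\tau$ when $u=1$. Answer the block tasks using $y'$, and answer all other tasks exactly. Each block task has error $\eta/(2Bk)$ in every group.

The record is a function of $(b,y',w,Y^*)$, so it suffices to show that $\chi$ integrates to zero on each value of this tuple. If $y'_{w+\xi}\ne\tau$, then $u=0$ and $Y^*=0$, and the two signs of $\sigma$ cancel. If $y'_{w+\xi}=\tau$, the integral is

$$\pm\frac{(1-\eta)\beta/2-\eta}{Bk2^k}=0 .$$

Thus the record is exactly fair. In particular, $Y^*$ has equal base rates. So do the other tasks, since they do not involve $\sigma$.

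*Online encoders.* Decode $(\hat b,\hat w)$ from phase 2, and let

$$E=\{\widehat Y_{\hat b,\hat w+\xi}=\tau,\ \widehat Y^*=1\}.$$

We average $\mathbb E_Q[\chi\mathbf 1_E]$ over $(\xi,\tau)$. This pair is independent of $X$ and of the answers in the first two phases. The contribution of $u=1$ is therefore at least

$$-Q(u=1,\ \sigma=-1,\ \widehat Y_{\hat b,\hat w+\xi}=\tau)=-\eta/4 .$$

Let $D$ be the event that $(\hat b,\hat w)\ne(b,w)$, or $\widehat Y_{b,w+\xi}\ne y_{w+\xi}$, or $\widehat Y^*\ne Y^*$. The index $w+\xi$ is uniform and independent of $X$ and the phase 1 answers. Together with Lemma 2, this gives

$$Q(D)\le\tfrac32(Be_1+4e_2+e_3).$$

When $u=0$ and $D$ does not occur, $E$ holds exactly when $y_{w+\xi}=\tau$ and $\sigma=1$. The contribution of $u=0$ is therefore at least

$$\beta\big((1-\eta)/4-Q(D)\big)\ge\eta/2-3\eta\, Q(D).$$

By (1), $\frac32\gamma\ge\eta/4-\frac92\eta(Be_1+4e_2+e_3)$, which is the claim. ∎

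*Proof of the blind lower bound in Theorem 1.* Take

$$k=\lfloor\tfrac14\log_2N\rfloor,\qquad\eta=\max\{12\gamma,\varepsilon\},\qquad B=\lceil\eta/(\varepsilon k)\rceil .$$

Then $\varepsilon k\asymp\kappa$, $k2^k\le\sqrt N$ and $B\le1/\varepsilon$. The instances are $\varepsilon$-compatible and have at most $N$ points. Theorem 2 gives $\max_ie_i\ge1/(216B)\gtrsim\min\{1,\kappa/\gamma\}$. ∎

### 3.2 Extension to Aware Encoders and Multiple Subgroups

An aware encoder can repair a small imbalance cheaply, by changing a few answers within one group. We force it to repeat the repair many times, and then ask questions that expose whose answers were changed.

**Theorem 3.** Let $B,k\ge1$ and $L\ge2$ be integers, let $r$ be even with $2\le r\le\min\{n,L\}$, and put $M=2^{-L}/r$. There is a random stream on $r^2Bk2^{k+L}$ points, every realization of which is $M/(2Bk)$-compatible, with the following property. Every online encoder with disparity at most $\gamma$ on all realizations satisfies

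$$\gamma/M+Be_1+2^L(e_2+e_3+e_4)\ge10^{-3}.\tag{2}$$

*Proof.* **Step 1: the instance.** A *profile* is a tuple

$$(b,y,j,w,V)\in\Omega=[B]\times\{0,1\}^k\times[k]\times[r]\times\{0,1\}^L .$$

Write $G=(b,y,j,w)$, and let $Q$ be uniform on $\Omega$. For $a\in[r]$, let $\phi_a:\Omega\to\Omega$ set $y_j$ to 1 when $w=a$ and $V=1^L$, and change nothing otherwise. The image $Q_a$ of $Q$ under $\phi_a$ satisfies

$$\frac{dQ_a}{dQ}=1+(2y_j-1)\,\mathbf 1\{w=a,\ V=1^L\}.\tag{3}$$

Let $\mathcal X=[r]\times\Omega$. Divide the groups into $r$ *types*, with at least $\lfloor n/r\rfloor$ groups of each type. A group of type $a$ is uniform on $\{a\}\times\Omega$. Draw independent uniform permutations $\pi_1,\dots,\pi_r$ of $\Omega$, and give the input $(a,\omega)$ the profile $\phi_a(\pi_a(\omega))$.

The tasks are the following functions of the profile, in four phases:

1. the block tasks;
2. the parity tasks of $(b,j,w)$;
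3. the bits $V_1,\dots,V_L$, in order;
4. the parity tasks of $V$.

The laws of $(b,y)$, of $(b,j,w)$ and of $V$ do not depend on the group, so every task has equal base rates.

An offline encoder can answer all tasks using $\pi_a(\omega)$ in place of the profile. This is exactly fair, because $\pi_a(\omega)$ has law $Q$ in every group. Its error is $M/(2Bk)$ on each block task and zero elsewhere.

**Step 2: answers do not anticipate labels.** From now on, probabilities include the random permutations. Condition on the input $(a,\omega)$, the group, the seed and the functions $f_1,\dots,f_t$. These determine the first $t$ answers. The permutation $\pi_a$ remains uniform among those consistent with $f_1,\dots,f_t$, so the profile has conditional law $Q_a(\cdot\mid Y_1,\dots,Y_t)$. Consequently, in each group,

$$(\widehat Y_1,\dots,\widehat Y_t)\text{ is independent of the profile given }(Y_1,\dots,Y_t).\tag{4}$$

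**Step 3: choosing groups.** Suppose that (2) fails, and put $\alpha=1/250$. By convexity, the disparity is still at most $\gamma$ after averaging over the permutations. Fix a barycenter $q$ of the averaged laws of $Z$.

Score each group by the left side of (2), using its own errors and replacing $\gamma$ by its own distance to $q$. The average score is below $\alpha/4$. Choose a group of least score from each type. Since each type has at least $n/(2r)$ groups, the chosen scores sum to less than $r\alpha/2$.

At least $r/2+1$ chosen groups therefore have score below $\alpha$. Call them *good*, and index them by their types. A good group has mean error at most $\alpha/B$ in phase 1, and at most $\alpha2^{-L}$ in each other phase. Any two good groups satisfy

$$d_{\rm TV}(P_a(Z),P_c(Z))\le2\alpha M.\tag{5}$$

**Step 4: the imbalance recurs at every level.** Decode $(\hat b,\hat\jmath,\hat w)$ from phase 2, and let $\widehat V_i$ be the answers in phase 3. Define

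$$F_{a,\ell}=\{\hat w=a,\ \widehat Y_{\hat b,\hat\jmath}=1,\ \widehat V_1=\dots=\widehat V_\ell=1\}.$$

These events are determined by the record. We claim that, for distinct good groups $a,c$ and integers $0\le\ell\le L/2$,

$$\begin{aligned}P_a(F_{a,\ell},\,V_{\ell+1}=1)&\ge\tfrac12P_a(F_{a,\ell})+3M/16,\\ P_c(F_{a,\ell},\,V_{\ell+1}=1)&\le\tfrac12P_c(F_{a,\ell})+M/16.\end{aligned}\tag{6}$$

Let $g$ be either of the two groups. Define an auxiliary law $R$ as follows. Draw $G$ uniformly subject to $w=g$, and set $V_{\le\ell}=1^\ell$. Then draw the answers in phases 1 and 2, and the first $\ell$ answers in phase 3, from their conditional law under $P_g$ given $(G,V_{\le\ell})$.

Since $\ell\le L-1$, equation (3) shows that the law of $(G,V_{\le\ell})$ under $Q_g$ has density at least $1/2$ relative to its law under $Q$. Thus $R$ is well defined, and $R\le2r2^\ell P_g$ on these variables.

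By (4), the conditional probability of $F_{a,\ell}$ given the profile depends only on $(G,V_{\le\ell})$. Multiply it by $V_{\ell+1}-\frac12$ and integrate using (3). The constant term of (3) contributes zero, and $Q(w=g,V=1^L)=M$. Hence

$$P_g(F_{a,\ell},\,V_{\ell+1}=1)-\tfrac12P_g(F_{a,\ell})=\tfrac M2\,\mathbb E_R\big[(2y_j-1)\mathbf 1_{F_{a,\ell}}\big].\tag{7}$$

We bound two failure probabilities under $R$. By Lemma 2 and a union bound, the probability that $(\hat b,\hat\jmath,\hat w)$ or one of $\widehat V_1,\dots,\widehat V_\ell$ is wrong is at most

$$2r2^\ell(4+L)\,\alpha2^{-L}\le2L(L+4)2^{-L/2}\alpha\le16\alpha .$$

Next, by (4), the phase 1 answers depend on the profile only through $(b,y)$. Under $R$, the index $j$ is therefore uniform and independent of $(b,y)$ and these answers. The pair $(b,y)$ is uniform under $R$, and has density at least $1/2$ under $P_g$. So

$$R(\widehat Y_{b,j}\ne y_j)\le\frac2k\sum_{i=1}^kP_g(\widehat Y_{b,i}\ne y_i)\le\frac2k\cdot Bk\cdot\frac\alpha B=2\alpha .$$

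Outside these failures, $F_{a,\ell}$ holds exactly when $g=a$ and $y_j=1$. The expectation in (7) is thus within $18\alpha\le1/8$ of $\frac12\mathbf 1\{g=a\}$. This proves (6).

**Step 5: the repairs accumulate.** Let $\ell$ range over $0,\dots,\lceil L/2\rceil-1$, and put

$$D_{a,\ell}=F_{a,\ell}\cap\{\widehat V_{\ell+1}\ne V_{\ell+1}\}.$$

Fix a good group $c$. For each $\ell$, these events are disjoint as $a$ varies, so

$$\sum_a\sum_\ell P_c(D_{a,\ell})\le L\alpha2^{-L}=\alpha rLM .$$

There are at least $r/2$ other good groups. One of them, which we call $a$, satisfies

$$\sum_\ell P_c(D_{a,\ell})\le2\alpha LM.\tag{8}$$

Let $E_\ell=F_{a,\ell}\cap\{V_{\ell+1}=1,\ \widehat V_{\ell+1}=0\}$. Directly from the definitions,

$$\begin{aligned}P_a(E_\ell)&\ge P_a(F_{a,\ell},\,V_{\ell+1}=1)-P_a(F_{a,\ell+1}),\\ P_c(F_{a,\ell+1})&\le P_c(F_{a,\ell},\,V_{\ell+1}=1)+P_c(D_{a,\ell}).\end{aligned}$$

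Combine these with (6), and apply (5) to $F_{a,\ell}$ and $F_{a,\ell+1}$. This gives

$$P_a(E_\ell)\ge M/8-3\alpha M-P_c(D_{a,\ell}).$$

The events $E_\ell$ are disjoint, because on $E_\ell$ the first zero of $\widehat V$ is at position $\ell+1$. Let $E$ be their union. Summing over $\ell$, and using (8) and $E_\ell\subseteq D_{a,\ell}$, we obtain

$$P_a(E)-P_c(E)\ge\tfrac L2\big(\tfrac18-3\alpha\big)M-4\alpha LM=\big(\tfrac1{16}-\tfrac{11}2\alpha\big)LM.\tag{9}$$

**Step 6: the last phase exposes the repairs.** In the definition of $E$, replace $V$ by the string decoded from phase 4. The new event is determined by the record. By Lemma 2, it differs from $E$ with probability at most $4\alpha2^{-L}$ in each good group. Using (5) and $2\le r\le L$,

$$P_a(E)-P_c(E)\le2\alpha M+8\alpha rM\le9\alpha LM .$$

Together with (9), this gives $\alpha\ge1/232$, a contradiction. ∎

*Proof of the aware lower bound in Theorem 1.* Again take $k=\lfloor\frac14\log_2N\rfloor$. For $L\ge2$, let $r_L$ be the largest even integer not exceeding $\min\{n,L\}$, and let $M_L=2^{-L}/r_L$. Then $M_2=1/8$, $M_L/4\le M_{L+1}<M_L$ and $M_L\ge4^{-L}$. Put

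$$m_0=\min\{1/8,\sqrt{\kappa/\Lambda}\},\qquad m=\max\{2000\gamma,m_0\}\le1/8 .$$

Choose the largest $L$ with $M_L\ge m$. Set $r=r_L$, $M=M_L<4m$ and $B=\lceil M/(\varepsilon k)\rceil$. The instances of Theorem 3 are then $\varepsilon$-compatible.

To check their size, note that $\Lambda\le1+1/\kappa$ and $\kappa\ge2\varepsilon$ imply $M\ge m_0\ge\varepsilon$. Hence $r^22^L\le M^{-2}\le\varepsilon^{-2}$. Also $B\le1/\varepsilon$, so there are at most $\varepsilon^{-3}\sqrt N\le N$ points.

Since $\gamma/M\le1/2000$, Theorem 3 gives $\max_ie_i\ge\min\{1/B,2^{-L}\}/8000$. The first term satisfies

$$1/B\gtrsim\min\{1,\kappa/m\}\gtrsim\min\{1,\kappa/\gamma,\sqrt{\kappa\Lambda}\}.$$

For the second, let $L_0\ge L$ be the largest index with $M_{L_0}\ge m_0$. Then $2^{-L}\ge2^{-L_0}\ge r_{L_0}m_0$. If $m_0=1/8$, we are done. Otherwise, $4^{-L_0}\le M_{L_0}<4\sqrt\kappa$ implies $L_0\gtrsim\ln(\mathrm e+1/\kappa)$. So $r_{L_0}\gtrsim\Lambda$, and $2^{-L}\gtrsim\sqrt{\kappa\Lambda}$. ∎

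## 4. An Optimal Online Fair Encoder

The encoder has two parts. One makes a sequence of labels exactly fair while usually changing none of them. The other limits the number of labels that need this treatment.

### 4.1 The Online TV-Barycenter Problem

Let $W=(W_1,\dots,W_K)$ be finite-valued, with law $p_a$ in group $a$ and average law $\bar p$. At step $t$, an encoder learns $W_t$ and the group-wise laws of $(W_1,\dots,W_t)$, and must output $\widehat W_t$.

Define $\psi(u)=u\ln(\mathrm e/u)$ on $[0,1]$, with $\psi(0)=0$, and $\psi(u)=1$ for $u>1$. This function is concave and nondecreasing.

**Theorem 4.** Each of the following guarantees is achieved by an aware online encoder with $\Delta(\widehat W)=0$.

- **(a)** $P_a(\widehat W\ne W)\le n\Delta(W)$ for every $a$.
- **(b)** $P_a(\widehat W\ne W)\le\psi(d_{\rm TV}(p_a,\bar p))$ for every $a$. The average of these probabilities is at most $\psi(2\Delta(W))$.

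**Remark.** Even offline, the average probability of a change is at least $\Delta(W)$. So for two groups, rule (a) is within a factor of two of the offline optimum, for every $K$. Rule (b) is the causal coupling of Beiglböck and Zona (2025), with $\bar p$ as its target. We claim no novelty for that rule and include its analysis for completeness.

*Proof.* Write $v$ for a prefix and $v'$ for an extension of it by one symbol. Suppose we choose online a target law $\nu$ and numbers $s_a$ with $\nu(\emptyset)=s_a(\emptyset)=1$ and

$$\sum_{v'}\nu(v')=\nu(v),\qquad0\le s_a(v')\le s_a(v),\qquad s_a(v')p_a(v')\le\nu(v').\tag{10}$$

Every individual starts out *truthful*. A truthful individual whose true prefix grows from $v$ to $v'$ stays truthful with probability $s_a(v')/s_a(v)$, and then outputs the true symbol. Any other individual, with current output $v$, extends it to $v'$ with probability proportional to $\nu(v')-s_a(v')p_a(v')$.

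By telescoping, the mass that is truthful with prefix $v'$ is $s_a(v')p_a(v')$. Suppose inductively that output $v$ has mass $\nu(v)$. The part of this mass that is not truthful after the next step is

$$\nu(v)-\sum_{v'}s_a(v')p_a(v')=\sum_{v'}\big(\nu(v')-s_a(v')p_a(v')\big).$$

It fills every deficit exactly. Thus $\widehat W$ has law $\nu$ in every group. It remains to choose $\nu$ and $s_a$ so that few individuals stop being truthful.

(a) Let $m(v)=\max_ap_a(v)$ and $m^+(v)=\sum_{v'}m(v')\ge m(v)$. For every group, use

$$s(v')=s(v)\frac{m(v)}{m^+(v)},\qquad\nu(v')=s(v')m(v'),$$

with $0/0=1$. These satisfy (10). The mass in group $a$ that stops being truthful on leaving $v$ is

$$s(v)p_a(v)\Big(1-\frac{m(v)}{m^+(v)}\Big)\le m^+(v)-m(v).$$

The sum over prefixes telescopes to $\sum_zm(z)-1$, where $z$ ranges over complete sequences. For any distribution $q$,

$$\sum_zm(z)-1\le\sum_a\sum_z(p_a(z)-q(z))_+=\sum_ad_{\rm TV}(p_a,q).$$

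Minimizing over $q$ proves (a).

(b) Take $\nu=\bar p$ and $s_a(v')=\min\{s_a(v),\bar p(v')/p_a(v')\}$, where the ratio is infinite if $p_a(v')=0$. These also satisfy (10). Put $d_a=d_{\rm TV}(p_a,\bar p)$.

For $0<\lambda<1$, partition the event $E=\{s_a(W)<\lambda\}$ by the first prefix on which $\bar p<\lambda p_a$. This shows that $\bar p(E)\le\lambda p_a(E)$, and hence $p_a(E)\le d_a/(1-\lambda)$. Therefore

$$P_a(\widehat W\ne W)\le\mathbb E_{p_a}[1-s_a(W)]\le\int_0^1\min\Big\{1,\frac{d_a}{1-\lambda}\Big\}\,d\lambda=\psi(d_a).$$

If $q$ is a barycenter, convexity gives $d_{\rm TV}(q,\bar p)\le\Delta(W)$. So the average of the $d_a$ is at most $2\Delta(W)$, and Jensen's inequality completes the proof. ∎

### 4.2 Choosing What to Release

We reveal new information only when the current task cannot be predicted from earlier ones. This idea comes from private query release (Roth and Roughgarden, 2010; Hardt and Rothblum, 2010).

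> **Algorithm 1 (Online fair encoder).** The parameters are a threshold $\rho$ and one of the rules of Theorem 4. Start with $S=\emptyset$. When task $t$ arrives:
>
> 1. Compute the Bayes predictor $h_t$ of $Y_t$ from $Y_S$ under $\bar\mu$.
> 2. If $\bar\mu(h_t(Y_S)\ne Y_t)\le\rho$, release $\widehat Y_t=h_t(\widehat Y_S)$.
> 3. Otherwise, add $t$ to $S$, pass $Y_t$ as the next symbol to the encoder of Theorem 4, and release its output.

The set $S$ depends only on the instance, not on the individual. At most $N$ prefixes have positive mass at each step, so the algorithm uses polynomially many arithmetic operations in $N$, $n$ and $T$.

**Theorem 5.** Algorithm 1 has $\Delta(Z)=0$ on every instance. Take $\rho=\sqrt{\kappa\Lambda}$, and use rule (a) if $\Lambda=n$ and rule (b) otherwise. Then, on every $\varepsilon$-compatible instance,

$$\mathrm{Err}_t\le5\sqrt{\kappa\Lambda}\quad\text{for all }t.$$

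*Proof.* Let $S$ be the final selected set. The record is a function of $\widehat Y_S$, which is exactly fair by Theorem 4.

Every finite distribution $p$ satisfies $1-\max_ip_i\le-\ln\max_ip_i\le H(p)$, where $H$ is entropy in nats. Thus Bayes error is at most conditional entropy. By the chain rule under $\bar\mu$,

$$\rho|S|\le\sum_{t\in S}H(Y_t\mid Y_{S\cap[t-1]})=H(Y_S)\le\ln N.\tag{11}$$

Lemma 1, applied to the offline encoder, now gives

$$\Delta(Y_S)\le|S|\varepsilon\le\kappa/\rho.\tag{12}$$

When $\widehat Y_S=Y_S$, each selected task is answered correctly, and each other task is answered by its predictor on the true labels. So the error is at most $\rho+n\kappa/\rho$ under rule (a), and at most $\rho+\psi(2\kappa/\rho)$ under rule (b).

If $\Lambda=n$, the first bound equals $2\rho$. Otherwise, put $u=2\kappa/\rho=2\sqrt{\kappa/\Lambda}$. Since $\Lambda\ge1$,

$$\ln(\mathrm e/u)\le1+\tfrac12\ln\Lambda+\tfrac12\ln(1/\kappa)\le2\Lambda .$$

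Hence $\psi(u)\le2\Lambda u=4\rho$. This last bound also holds when $u>1$. ∎

**Remark.** The upper bound does not need $N\ge\varepsilon^{-6}$. The lower bound needs some such condition. With $\rho=0$, each selected task strictly refines a partition of $\mathcal X$, so $|S|<N$ and rule (a) has error at most $nN\varepsilon$. For fixed $n$, this beats the square root when $N\ll\varepsilon^{-1/2}$.

## 5. Approximate Fairness without the Protected Attribute

Algorithm 1 reads $A$ only in step 3. If some disparity is allowed, that correction can be dropped.

**Theorem 6.** For every $\gamma>0$, there is a blind online encoder with $\Delta(Z)\le\gamma$ on every instance, and with $\max_t\mathrm{Err}_t\le\kappa/\gamma$ on every $\varepsilon$-compatible instance.

*Proof.* Run Algorithm 1 with $\rho=\kappa/\gamma$, and change step 3 as follows. If $\Delta(Y_{S\cup\{t\}})\le\gamma$, select $t$ and release $Y_t$ itself. Otherwise, leave $S$ unchanged and release $h_t(Y_S)$.

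The record is a function of $Y_S$, so its disparity is at most $\gamma$. On an $\varepsilon$-compatible instance, (11) and (12) apply to every proposed set $S\cup\{t\}$, so no selection is refused. Every task then has error at most $\rho$. ∎

Theorems 5 and 6, together with the trivial error bound of 1 for a constant record, give the upper bounds in Theorem 1. This completes its proof.

## 6. Group-wise Accuracy and Further Guarantees

An average over groups can hide harm to one of them. The same algorithm also protects each group, and it tolerates weaker assumptions on the tasks.

**Corollary 1.** An exactly fair aware online encoder can achieve each of the following.

1. If some exactly fair offline encoder has error at most $\varepsilon$ in every group on every task, then the online error is at most $9\sqrt{\kappa\Lambda}$ in every group on every task.
2. If $T$ is known and some exactly fair offline encoder has time-averaged error at most $\varepsilon$, then the time-averaged online error is at most $5\sqrt{\kappa\Lambda}$.
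3. Suppose the labels are noisy, the group-wise Bayes classifiers are supplied online, and some exactly fair offline encoder has error at most $\varepsilon$ on every task. Then the bound of Theorem 5 holds with $\kappa=2\varepsilon\ln(nN)$, plus an additive $\varepsilon$.

*Proof.* Take $\rho=\sqrt{\kappa\Lambda}$. We may assume $\rho\le1$.

(1) For every set $J$ of tasks, each law $P_a(Y_J)$ is within $|J|\varepsilon$ of the common law of the offline answers. It is therefore within $2|J|\varepsilon$ of the law of $Y_J$ under $\bar\mu$. The group-wise bounds of Theorem 4 give $P_a(\widehat Y_S\ne Y_S)\le4\rho$, as before. The predictor of an unselected task has error at most $\rho+2(|S|+1)\varepsilon\le5\rho$ in each group.

(2) Use the private seed to select each task independently with probability $p=\min\{1,\ln N/(\rho T)\}$. The record is fair given $S$, and $S$ is independent of $(X,A)$. For each fixed $S$, apply the chain rule, and then average over $S$:

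$$p\sum_t\mathbb E_S\,H(Y_t\mid Y_{S\cap[t-1]})\le\ln N .$$

If $p<1$, the mean prediction error is thus at most $\rho$. If $p=1$, no predictor is used. Lemma 1 gives $\mathbb E_S\,\Delta(Y_S)\le pT\varepsilon\le\kappa/\rho$. Conclude as in Theorem 5, using the concavity of $\psi$.

(3) Treat $(X,A)$ as the input and the Bayes classifiers as the tasks. Each Bayes error is at most $\varepsilon$, so this instance is $2\varepsilon$-compatible. Returning to the true labels adds at most $\varepsilon$. ∎

For infinite domains, we can characterize the task classes that can be served online.

**Corollary 2.** Fix $n\ge2$ and a class $\mathcal H$ of measurable binary tasks on an arbitrary domain. Consider the optimal worst-case error of exactly fair aware online encoders on $\varepsilon$-compatible streams from $\mathcal H$. It tends to zero with $\varepsilon$ if and only if $\mathcal H$ has finite VC dimension. If the dual VC dimension is at most $D$, where $D\ge1$, this error is at most $3\sqrt{n\varepsilon D\ln(2/\varepsilon)}$ for $0<\varepsilon\le1/8$.

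*Proof.* Finite VC dimension implies finite dual VC dimension (Assouad, 1983). By Sauer's lemma, any $K\ge D$ tasks take at most $(\mathrm eK/D)^D$ joint values (Sauer, 1972).

Let $\rho\le1$ and $x=|S|/D$. If $x\ge1$, the entropy argument in (11) gives

$$\rho x\le1+\ln x\le\ln(2/\rho)+\rho x/2 .$$

In all cases, therefore, $|S|\le(2D/\rho)\ln(2/\rho)$. Rule (a) has error at most $\rho+n\varepsilon|S|$. Taking $\rho=\sqrt{n\varepsilon D\ln(2/\varepsilon)}\ge\varepsilon$ proves the bound, which is trivial if $\rho>1$.

If the VC dimension is infinite, every instance of Theorem 3 can be placed on a shattered set. Take $B=1$ and $L=r=2$, and let $k$ grow. The hindsight error tends to zero, while the online error stays above an absolute constant. ∎

## 7. Related Work

**Tradeoff between Fairness and Accuracy.** Our disparity measure and Lemma 1 come from Zhao and Gordon (2022). Xian et al. (2023) characterize the optimal aware classifier for one task with noisy labels, several classes and several groups. Lechner et al. (2021) show that a useful fixed representation cannot guarantee parity under arbitrary changes of the input distribution. Here the distribution is fixed and known, and the obstacle is the irrevocability of releases.

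**Composition and Sequential Release.** Dwork and Ilvento (2019) show that fairness can fail under composition. Johndrow and Lum (2019) obtain joint independence by transforming variables in sequence. The closest models are in information-theoretic privacy. Erdogdu and Fawaz (2015) study online privacy mappings under continual observation. Taylor et al. (2026) study successive requests from parties who may collude, and optimize each release given the earlier ones. Bun et al. (2017) separate online from offline queries under differential privacy. We know of no earlier matching bounds, relative to the best fair representation in hindsight, for arbitrary streams of tasks.

**Causal Transport.** Acciaio et al. (2024) study causal barycenters, and Beigi et al. (2025) study online transport from product distributions. For couplings of length $K$ that are causal in both directions, the cost in total variation can exceed the offline cost by the sharp factor $2K-1$ (Acciaio et al., 2025). Beiglböck and Zona (2025) obtain horizon-free bounds for couplings that are causal in one direction. The target law in rule (a) of Theorem 4 is the sequentially normalized maximum likelihood distribution from universal coding (Roos and Rissanen, 2008).

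## 8. Discussion and Conclusion

We have determined, up to absolute constants, the worst-case cost of releasing a fair representation online. Exact parity can survive any number of tasks. For two groups, the price is the passage from $\varepsilon$ to $\sqrt{\varepsilon\ln N}$, and more groups add a factor of order $\sqrt\Lambda$. An encoder that cannot read the protected attribute must trade error against disparity in inverse proportion.

The guarantees are informative when $\varepsilon\ln N$ is small, and the lower bounds show that this restriction cannot be removed. We have assumed known group distributions and have not optimized constants. It remains open what can be achieved from samples alone, and in time polynomial in $\ln N$.
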